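\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\non}{\mathrm{non}}
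\newcommand{\ada}{\mathrm{ada}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Gain from Adaptive Sampling for\\ Gaussian Sobolev Operators and Convex Symmetric Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adcock, Griebel and Maier proved that choosing linear samples adaptively gives no advantage at all in learning the operators in the unit ball of a Gaussian Sobolev space. We determine how far this conclusion extends. If the Sobolev norm is replaced by an equivalent norm of distortion $D$, then adaptivity reduces the worst-case $L^2$-error by a factor of at most $\min\{(1+D)/2,\sqrt2\}$. Under a logarithmic decay condition on the spectrum, we construct a norm for which the gain converges to exactly this value as the number of samples grows. As a consequence, an arbitrarily small change of norm can make the ratio of the non-adaptive to the adaptive sample complexity tend to infinity. The same construction shows that the optimal bound for the gain on convex symmetric classes, with error in $L^p$, is $\max\{2^{1/p},2^{1-1/p}\}$. In particular, the factor $2$ in the classical theorem of Gal--Micchelli and Traub--Wo\'zniakowski cannot be improved. Two rounds of sampling suffice, and in these last examples the gain persists when the non-adaptive method is given exponentially many samples.
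\end{abstract}

\noindent\textbf{Keywords:} Operator learning; Sample complexity; Adaptivity; Gaussian measures; Jung constant.

%=====================================================================
\section{Introduction}

We ask how much can be gained by choosing the linear samples of an operator one after another, each in the light of the previous ones, instead of fixing them in advance. The error is the worst case over a convex symmetric class, measured in $L^2$, and later in $L^p$, with respect to a Gaussian measure. Section~\ref{sec:lit} gives the background and Section~\ref{sec:contrib} describes our results. Section~\ref{sec:lim} lists what remains open, and Section~\ref{sec:not} fixes notation.

\subsection{Motivation and literature review}\label{sec:lit}

For a class $\cK$ of operators, let $\Theta_m(\cK)$ be the smallest worst-case error of a deterministic method that uses $m$ adaptively chosen linear samples. Let $\Theta_m^{\non}(\cK)$ be the same quantity for samples fixed in advance. In both cases the reconstruction may be nonlinear. We call $\Theta_m^{\non}(\cK)/\Theta_m(\cK)$ the \emph{gain} from adaptivity.

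\subsubsection{Gaussian Sobolev operators}

Building on the framework of \citet{ADM}, \citet[Thm.~4.4]{AGM} computed $\Theta_m$ for the unit ball of the Gaussian Sobolev space $W^{1,2}_{\mu,\bm b}(\cX;\cY)$ and for the set of Lipschitz operators in that ball. Both widths equal an explicit weight $u_{\pi(m+1)}$. This weight decays more slowly than every power of $m$, which they call the curse of sample complexity. The optimal error is attained by a fixed Hermite truncation, so the gain is exactly one. They present this as a sharpened, Hilbert-valued form of the principle that adaptivity does not help. Related work treats point samples and noise \citep{KLM,AMP,AGM2,Liu}.

The curse is unaffected if the Sobolev norm is replaced by an equivalent one. It is natural to ask whether the statement about adaptivity is equally robust. The question matters here because of the curse: when the error decays this slowly, a constant factor in the error is worth an unbounded factor in the number of samples.

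\subsubsection{The power of adaptivity}

On convex symmetric classes, adaptivity gives no gain for the approximation of a linear functional \citep{Bak}. For a linear operator, the gain is at most $2$ \citep{GM,TW}. It equals one if the class is the unit ball of a pre-Hilbert space; see \citet[Thm.~4.5]{NW}. If the error is measured in a Hilbert norm, then Jung's theorem lowers the bound $2$ to $\sqrt2$.

The closest earlier work is that of \citet{KN1,KN2}. They disproved the conjecture that the gain always equals one, and they studied its largest possible value, for general and for Hilbert target spaces. Their examples do not reach the upper bounds. See also the survey of \citet{Nov}. To our knowledge, the optimal constants have remained unknown. Recent progress on adaptivity concerns randomized methods and non-symmetric classes, where the gain can be unbounded \citep{Hei,KW,KNU,KNU2,KU}.

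\subsection{Contributions}\label{sec:contrib}

Write $W=W^{1,2}_{\mu,\bm b}(\cX;\cY)$. We say that a norm $\nm{\cdot}_*$ on $W$ has \emph{distortion at most $D$} if
\begin{equation}\label{eq:dist}
\nm{F}_*\le \nm{F}_W\le D\nm{F}_*,\qquad\forall F\in W.
\end{equation}
We denote its closed unit ball by $B_*$ and the set of Lipschitz operators in $B_*$ by $B_*^{\Lip}$. The case $D=1$ gives the two classes of \citet{AGM}. For the constructions in the first two results, we assume that the weighted PCA eigenvalues $\lambda_{\bm b,i}$ decay at least like some negative power of $\log i$. The Hilbert space $\cY$ is arbitrary.

\medskip\noindent\textit{1.}
In Section~\ref{sec:widths} we record elementary upper bounds for the gain. In Sections~\ref{sec:bodies} and~\ref{sec:main} we construct norms that attain them in the limit.

\begin{result}[Exact gain for equivalent norms (Proposition~\ref{prop:upper}, Theorem~\ref{thm:main})]\label{res:1}
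Let $D>1$ and $g=\min\{(1+D)/2,\sqrt2\}$. For every norm of distortion at most $D$ and every $m$, the gain on $\cK\in\{B_*,B_*^{\Lip}\}$ is at most $g$. There is one such norm for which
\[
\lim_{m\to\infty}\frac{\Theta_m^{\non}(\cK)}{\Theta_m(\cK)}=g .
\]
The adaptive method reads Hermite coefficients in two rounds.
\end{result}

\noindent\textit{2.}
In Section~\ref{sec:disc} we express this in terms of the least numbers $m^{\ada}(\varepsilon)$ and $m^{\non}(\varepsilon)$ of adaptive and non-adaptive samples that guarantee error $\varepsilon$.

\begin{result}[Unbounded gain in sample complexity (Corollary~\ref{cor:sc})]\label{res:2}
For the norm in Result~\ref{res:1}, however close $D$ is to one, $m^{\non}(\varepsilon)/m^{\ada}(\varepsilon)\to\infty$ as $\varepsilon\to0$. If $\lambda_{\bm b,i}=i^{-\alpha}$, then $m^{\non}(\varepsilon)=m^{\ada}(\varepsilon)^{\theta+o(1)}$ with $\theta=g^{2/(1+\alpha)}>1$.
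\end{result}

\noindent\textit{3.}
In Section~\ref{sec:general} we apply the construction in the classical setting of real-valued samples.

\begin{result}[Optimal constants (Theorems~\ref{thm:Lp},~\ref{thm:sim})]\label{res:3}
Let the error be measured in $L^p_\mu$, $1\le p<\infty$. The supremum of the gain over all $m$ and all convex symmetric classes is
\[
g_p=\max\{2^{1/p},2^{1-1/p}\}.
\]
Any smaller factor can be gained by $m$ adaptive samples even against $e^{cm}$ non-adaptive ones, for some $c>0$ and all large $m$. Conversely, $e^{O(m\log m)}$ non-adaptive samples always match $m$ adaptive ones up to any prescribed factor larger than one.
\end{result}

Since $g_1=2$ and $g_2=\sqrt2$, the bound of Gal--Micchelli and Traub--Wo\'zniakowski and its Hilbert space version are both optimal. All bounded linear functionals are permitted as samples here.

The main novelty lies in the examples. They use several standard devices: almost orthogonal random sign vectors, the selection of the largest correlations as in sparse recovery \citep[Ch.~5]{FR}, and the idea of reading an address before the data, familiar from the address function in query complexity.

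\subsection{Limitations and future work}\label{sec:lim}

Our norms are built to exhibit the gain. We do not know whether a gain occurs for the unit ball of the Lipschitz norm, or for classes defined by a differential equation. All results concern deterministic methods and exact samples. We determine the supremum of the gain over $m$, but not its largest value for each fixed $m$. Finally, a factor $\log m$ separates the two exponents in Result~\ref{res:3}.

\subsection{Basic notation}\label{sec:not}

Throughout, $\cX$ and $\cY\neq\{0\}$ are real separable Hilbert spaces with $\dim\cX=\infty$. The measure $\mu$ on $\cX$ is centered, nondegenerate and Gaussian, and its covariance operator has eigenvalues $\lambda_i$ and orthonormal eigenvectors $\phi_i$. Classes are nonempty, and $\cK$ is symmetric if $\cK=-\cK$. We write $a_m\sim a_m'$ if $a_m/a_m'\to1$.

For sequences, $\nm{\cdot}$ and $\ip{\cdot}{\cdot}$ denote the $\ell^2$-norm and inner product, and $\bm e^i$ is the $i$th unit sequence. If $\bm x$ is $\cY$-valued, $\bm y$ is real-valued and $Y\in\cY$, we set
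\[
\bm x[\bm y]:=\sum_i y_ix_i\in\cY,\qquad Y\bm y:=(y_iY)_i,\qquad\text{so that}\quad \ip{\bm x}{Y\bm y}=\ip{\bm x[\bm y]}{Y}_{\cY}.
\]
The sequence $\bm x_U$ agrees with $\bm x$ on the index set $U$ and vanishes elsewhere.

The radius of a subset $A$ of a normed space is $\rad A:=\inf_z\sup_{a\in A}\nm{a-z}$. Moving each point of $A$ by at most $\epsilon$ changes the radius by at most $\epsilon$. If all elements of $A\subset\cK$ give the same samples, then every reconstruction from these samples has worst-case error at least $\rad A$.

%=====================================================================
\section{Adaptive and non-adaptive $m$-widths}\label{sec:widths}

We recall the setting of \citet{AGM} in Sections~\ref{sec:prelim} and~\ref{sec:samp}, and bound the gain from above in Section~\ref{sec:upper}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\bm b=(b_i)$ be a bounded positive sequence such that $\lambda_{\bm b,i}:=\lambda_i/b_i^2$ is nonincreasing and tends to zero. If $\dim\cY=\infty$, let also $\bm b\in\ell^2(\bbN)$. Let $\Gamma$ be the set of finitely supported sequences of nonnegative integers. The normalized Hermite polynomials $H_{\gamma}$, $\gamma\in\Gamma$, in the variables $\ip{X}{\phi_i}_{\cX}/\sqrt{\lambda_i}$ form an orthonormal basis of $L^2_\mu(\cX)$. Set
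\[
E_\gamma:=\sum_{i}\gamma_i/\lambda_{\bm b,i},\qquad u_\gamma:=(1+E_\gamma)^{-1/2},\qquad \sigma_i:=u_{\pi(i)},
\]
where $\pi:\bbN\to\Gamma$ is a bijection for which $(\sigma_i)$ is nonincreasing. We use three facts from \citet{AGM}.

\begin{itemize}
\item[(F1)] The mapping $\Phi\bm x:=\sum_i\sigma_ix_iH_{\pi(i)}$ is an isometry from $\ell^2(\bbN;\cY)$ onto $W$ (Thm.~2.6 there). This may be taken as the definition of $W$. Note that $\nm{\Phi\bm x}_{L^2_\mu}^2=\sum_i\sigma_i^2\nm{x_i}_{\cY}^2\le\nm{\bm x}^2$. We use the symbols $\Phi$ and $\nm{\cdot}_W$ in the real-valued case too.
\item[(F2)] Every Lipschitz operator $\cX\to\cY$ belongs to $W$ (Thm.~2.11), and every $H_\gamma$ is a limit in $\nm{\cdot}_W$ of Lipschitz functionals (Lems.~4.10 and~4.11).
\item[(F3)] For every $c>0$ we have $m^{-c}=o(\sigma_m)$ as $m\to\infty$ (Thm.~3.5).
\end{itemize}

\begin{assumption}[Logarithmic spectral decay]\label{ass:decay}
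There are $C,\delta>0$ such that $\lambda_{\bm b,i}\le C(\log(i+1))^{-\delta}$ for all $i\in\bbN$.
\end{assumption}

This is automatic for $\bm b=\bm 1$, since a summable nonincreasing sequence is $O(1/i)$. It also covers the algebraic, exponential and double exponential decays considered in \citet[Thm.~3.6]{AGM}. The following lemma is proved in Appendix~\ref{app:weights}.

\begin{lemma}[Decay of the weights]\label{lem:weights}
\leavevmode
\begin{itemize}
\item[(i)] For every $A\in\bbN$ we have $\sigma_{Am}\sim\sigma_m$ as $m\to\infty$.
\item[(ii)] Under Assumption~\ref{ass:decay}, $\sigma_m=O((\log m)^{-c})$ for some $c>0$.
\item[(iii)] If $\lambda_{\bm b,i}=i^{-\alpha}$ with $\alpha>0$, then $\sigma_m\sim c_\alpha(\log m)^{-(1+\alpha)/2}$ for some $c_\alpha>0$.
\end{itemize}
\end{lemma}

\subsection{Sampling operators and widths}\label{sec:samp}

Let $\cV$ be a vector subspace of $L^2_\mu(\cX;\cY)$ with a norm of its own.

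\begin{definition}[{Sampling operators; \citealp[Defs.~4.1 and~4.2]{AGM}}]
An \emph{adaptive sampling operator} $\cL:\cV\to\cY^m$ maps $F$ to $(Y_1,\dots,Y_m)$, where $Y_i=\cL_i(F;Y_1,\dots,Y_{i-1})$ and each $\cL_i$ is bounded and linear in $F$. In addition, there must be $Y,\widetilde Y\in\cY\setminus\{0\}$ such that
\begin{equation}\label{eq:tech}
\cL(Yf)=\widetilde Y\widetilde\cL(f),\qquad\forall f\in\cV_Y:=\{f\in L^2_\mu(\cX):Yf\in\cV\},
\end{equation}
where $\widetilde\cL$ is an $\bbR^m$-valued mapping of the same recursive form on a normed subspace of $L^2_\mu(\cX)$ that contains $\cV_Y$. We call $\cL$ \emph{non-adaptive} if no $\cL_i$ depends on the earlier samples.
\end{definition}

Condition~\eqref{eq:tech} is void for $\cY=\bbR$. If $\cV$ embeds continuously in $L^2_\mu(\cX;\cY)$, then any rule that reads Hermite coefficients $\int FH_\gamma\,d\mu$ one after another is an adaptive sampling operator. Indeed, \eqref{eq:tech} then holds with any $Y=\widetilde Y\ne0$. For a non-adaptive operator $\cN$, condition~\eqref{eq:tech} implies that
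\begin{equation}\label{eq:rank}
f\mapsto\cN(Yf)\ \text{ is linear and has rank at most $m$, for some unit vector } Y\in\cY .
\end{equation}

The \emph{adaptive $m$-width} of a class $\cK\subset\cV$ is
\[
\Theta_m(\cK):=\inf_{\cL,\cT}\ \sup_{F\in\cK}\nm{F-\cT(\cL(F))}_{L^2_\mu},
\]
where $\cL:\cV\to\cY^m$ is an adaptive sampling operator and $\cT:\cY^m\to L^2_\mu(\cX;\cY)$ is any mapping. Restricting the infimum to non-adaptive $\cL$ defines $\Theta^{\non}_m(\cK)$. Both widths are nonincreasing in $m$, since zero samples can be appended.

\subsection{Upper bounds for the gain}\label{sec:upper}

The classical argument follows an adaptive method along the path on which all samples vanish. We check in Appendix~\ref{app:zero} that this is compatible with~\eqref{eq:tech}.

\begin{lemma}[Zero path]\label{lem:zero}
For every adaptive sampling operator $\cL:\cV\to\cY^m$ there is a non-adaptive sampling operator $\cN:\cV\to\cY^m$ with $\ker\cN=\cL^{-1}(0)$.
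\end{lemma}

\begin{proposition}[Bounds for the gain]\label{prop:upper}
Let $m\in\bbN$ and $\cK\subset\cV$.
\begin{itemize}
\item[(i)] If $\cK$ is convex and symmetric, then $\Theta_m^{\non}(\cK)\le\sqrt2\,\Theta_m(\cK)$.
\item[(ii)] If $\cK\in\{B_*,B_*^{\Lip}\}$ for a norm of distortion at most $D$, then $\Theta_m^{\non}(\cK)\le\frac{1+D}{2}\,\Theta_m(\cK)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(\cL,\cT)$ have worst-case error $r<\infty$, and take $\cN$ from Lemma~\ref{lem:zero}. For $F\in\cK\cap\ker\cN$, both $F$ and $-F$ are reconstructed as $\cT(0)$. Hence
\begin{equation}\label{eq:zero}
\nm{F}_{L^2_\mu}\le r,\qquad\forall F\in\cK\cap\ker\cN .
\end{equation}

(i) If $F,G\in\cK$ and $\cN F=\cN G$, then \eqref{eq:zero} applies to $(F-G)/2$. Thus each fibre of $\cN$ in $\cK$ has diameter at most $2r$. By Jung's theorem in Hilbert space \citep{Rou}, a set of diameter $d$ has radius at most $d/\sqrt2$. Mapping the samples to a center of their fibre gives error at most $\sqrt2\,r$.

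(ii) Let $Z$ be the closure in $W$ of $\operatorname{span}(\cK)\cap\ker\cN$. By \eqref{eq:zero}, homogeneity and continuity, $\nm{F}_{L^2_\mu}\le r\nm{F}_*$ on $Z$. Let $P$ be the orthogonal projection of $W$ onto $Z$. For $F\in\cK$, the operator $F-PF$ depends only on $\cN F$, and we use it as the reconstruction. The reflection $2P-\mathrm{Id}$ is an isometry of $W$, so \eqref{eq:dist} gives
\[
\nm{PF}_*\le\tfrac12\nm{F}_*+\tfrac12\nm{(2P-\mathrm{Id})F}_W\le\tfrac12(1+D).
\]
The error $\nm{PF}_{L^2_\mu}$ is therefore at most $r(1+D)/2$.
\end{proof}

%=====================================================================
\section{Convex bodies with labelled spikes}\label{sec:bodies}

All our examples come from one family of convex bodies in sequence space. We define it in Section~\ref{sec:constr}. We then prove one lemma about non-adaptive samples and one about adaptive samples.

\subsection{Construction}\label{sec:constr}

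Fix $1<g\le2$ and set
\begin{equation}\label{eq:par}
D:=2g-1,\quad \rho:=\sqrt{Dg},\quad \omega:=\sqrt{D/g},\quad \kappa:=\sqrt{D(g-1)},\quad \tau:=\sqrt{(g-1)/g}.
\end{equation}
Then $D\le3$, $\tau\le1/\sqrt2$, and
\begin{equation}\label{eq:id}
\rho^2+\kappa^2=D^2,\qquad \rho=g\omega,\qquad \rho-\omega=\kappa\tau,\qquad 1+\tau^2=\omega^2 .
\end{equation}

\begin{definition}[Blocks, labels and spikes]\label{def:K}
Let $\Omega$ be a finite or countable set. Let $I_j\subset\Omega$, $j\in\cJ$, be pairwise disjoint finite sets, called \emph{blocks}. To each block we attach a \emph{label}, which is a finitely supported unit vector $\bm y^j\in\ell^2(\Omega)$ that vanishes on all blocks. For $i\in I_j$, the $i$th \emph{spike} is
\[
\bm v^i:=\rho\,\bm e^i+\kappa\,\bm y^j .
\]
We let $K\subset\ell^2(\Omega;\cY)$ be the closed convex hull of the unit ball $B$ of $\ell^2(\Omega;\cY)$ and all vectors $Y\bm v^i$ with $\nm{Y}_{\cY}=1$.
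\end{definition}

The body $K$ is symmetric. Every spike has norm $D$ by \eqref{eq:id}, so
\begin{equation}\label{eq:sandwich}
B\subset K\subset DB .
\end{equation}
By the definition of $K$, we also have
\begin{equation}\label{eq:support}
\ip{\bm x}{\bm\xi}\le\max\Big\{\nm{\bm\xi},\ \sup_i\nm{\bm\xi[\bm v^i]}_{\cY}\Big\},\qquad\forall\bm x\in K,\ \bm\xi\in\ell^2(\Omega;\cY).
\end{equation}

The idea is as follows. If there are many blocks, then a non-adaptive method almost ignores one of them. It cannot tell the spikes in that block apart, and its error is about $\rho$. An adaptive method first reads the labels and then reads the blocks to which they point. A spike escapes this method only if its label is cancelled by mixing it with other elements of $K$. The parameters are chosen so that any such mixture leaves an error of at most about $\omega=\rho/g$.

Reading the labels is cheap, because exponentially many of them fit into few coordinates.

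\begin{lemma}[Almost orthogonal vectors]\label{lem:code}
Let $k,n,J\in\bbN$ with $J\le\exp(k/(4n^2))$. Then there are $J$ unit vectors in $\bbR^k$ whose pairwise inner products have absolute value at most $1/n$.
\end{lemma}

\begin{proof}
Draw the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2\exp(-k/(2n^2))\le2/J^2$. There are fewer than $J^2/2$ pairs.
\end{proof}

\subsection{Non-adaptive samples}

\begin{lemma}[Indistinguishable spikes]\label{lem:non}
Let $\Delta\subset\Omega$ be a finite set that contains $J$ blocks of size $n$ and the supports of their labels. Let $\cA$ be a linear mapping on $\bbR^\Delta$ of rank at most $M\in\bbN$, and let $\eta\ge\sqrt{2M/(Jn)}$. Then there are a subset $I$ of one of these blocks with $|I|\ge n/2$, and vectors $\bm r^i\in\bbR^\Delta$ with $\nm{\bm r^i}\le\eta$, such that the vectors
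\begin{equation}\label{eq:xi}
\bm x^i:=\frac{\bm v^i-\rho\,\bm r^i}{1+\rho\eta},\qquad i\in I,
\end{equation}
all have the same image under $\cA$. Moreover, $Y\bm x^i\in K$ for every unit vector $Y\in\cY$.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection of $\bbR^\Delta$ onto $(\ker\cA)^\perp$, and set $\bm r^i:=Q\bm e^i$. Then $\sum_{i\in\Delta}\nm{\bm r^i}^2=\operatorname{rank}Q\le M$. Hence one of the blocks satisfies
\[
\sum_{i\in I_j}\nm{\bm r^i}^2\le M/J\le n\eta^2/2 .
\]
The set $I:=\{i\in I_j:\nm{\bm r^i}\le\eta\}$ therefore has at least $n/2$ elements. Since $\bm e^i-\bm r^i\in\ker\cA$, we have $\cA\bm x^i=\kappa\cA\bm y^j/(1+\rho\eta)$ for all $i\in I$. Finally, $Y\bm x^i$ is a convex combination of $Y\bm v^i$ and $-Y\bm r^i/\eta\in B$.
\end{proof}

\subsection{Adaptive samples}

Let $q\in\bbN$, and let $\cJ_0\subset\cJ$ be a finite set with at least $q$ elements such that
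\begin{equation}\label{eq:coh}
|\ip{\bm y^j}{\bm y^l}|\le1/q\qquad\text{for all distinct } j,l\in\cJ_0 .
\end{equation}
For $\bm x\in K$, let $\cJ(\bm x)$ consist of the $q$ indices $j\in\cJ_0$ for which $\nm{\bm x[\bm y^j]}_{\cY}$ is largest, with ties broken in a fixed order. This set can be computed from the entries of $\bm x$ on the supports of the labels $\bm y^j$, $j\in\cJ_0$. The next lemma bounds, in dual form, what is left once the selected blocks have been read.

\begin{lemma}[The unread part]\label{lem:ada}
Let $\bm x\in K$. Suppose that $\bm w\in\ell^2(\Omega;\cY)$ vanishes on the supports of all labels and on every block $I_j$ with $j\notin\cJ_0\setminus\cJ(\bm x)$. Suppose also that
\begin{equation}\label{eq:w}
\nm{\bm w}\le1\qquad\text{and}\qquad\nm{w_i}_{\cY}+\nm{w_k}_{\cY}\le2/g\quad\text{for all }i\ne k .
\end{equation}
Then $\ip{\bm x}{\bm w}\le\omega+3/\sqrt q$.
\end{lemma}

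\begin{proof}
By \eqref{eq:coh}, the Gram matrix of the $q$ selected labels has operator norm at most $2$. Applying this in each coordinate of an orthonormal basis of $\cY$, and using \eqref{eq:sandwich}, we get
\[
\sum_{j\in\cJ(\bm x)}\nm{\bm x[\bm y^j]}_{\cY}^2\le2\nm{\bm x}^2\le2D^2 .
\]
The choice of $\cJ(\bm x)$ now gives
\begin{equation}\label{eq:small}
\nm{\bm x[\bm y^j]}_{\cY}\le D\sqrt{2/q},\qquad\forall j\in\cJ_0\setminus\cJ(\bm x).
\end{equation}

Suppose first that $\nm{w_i}_{\cY}\le1/g$ for every index $i$ that lies in a block. Then $\nm{\bm w[\bm v^i]}_{\cY}=\rho\nm{w_i}_{\cY}\le\omega$ and $\nm{\bm w}\le1\le\omega$. Hence $\ip{\bm x}{\bm w}\le\omega$ by \eqref{eq:support}.

Otherwise there are $j\in\cJ_0\setminus\cJ(\bm x)$ and $i\in I_j$ with $a:=\nm{w_i}_{\cY}\in(1/g,1]$. Set
\[
Y:=\frac{w_i}{a},\qquad t:=\frac{\rho a-\omega}{\kappa},\qquad\bm\xi:=\bm w-tY\bm y^j .
\]
By \eqref{eq:id} we have $0<t\le\tau$. As $\bm w$ and $\bm y^j$ have disjoint supports, $\nm{\bm\xi}^2\le1+\tau^2=\omega^2$. For the $i$th spike,
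\[
\bm\xi[\bm v^i]=(\rho a-\kappa t)Y=\omega Y .
\]
For any other spike $\bm v^k$, with $k\in I_l$ and possibly $l=j$, condition \eqref{eq:w} gives
\[
\nm{\bm\xi[\bm v^k]}_{\cY}=\nm{\rho w_k-\kappa t\ip{\bm y^j}{\bm y^l}Y}_{\cY}\le\rho\Big(\frac2g-a\Big)+(\rho a-\omega)=\omega .
\]
Thus $\ip{\bm x}{\bm\xi}\le\omega$ by \eqref{eq:support}. Together with \eqref{eq:small}, this yields
\[
\ip{\bm x}{\bm w}=\ip{\bm x}{\bm\xi}+t\ip{\bm x[\bm y^j]}{Y}_{\cY}\le\omega+\tau D\sqrt{2/q}\le\omega+3/\sqrt q .\qedhere
\]
\end{proof}

%=====================================================================
\section{Equivalent norms on the Gaussian Sobolev space}\label{sec:main}

We now place labelled spikes at every dyadic scale of the Hermite expansion. This produces a single norm that works for all large $m$.

\subsection{Main result}

\begin{theorem}[Extremal equivalent norms]\label{thm:main}
Suppose that Assumption~\ref{ass:decay} holds. Let $1<g\le\sqrt2$ and $D=2g-1$. There is a norm $\nm{\cdot}_*$ on $W$ of distortion at most $D$ with the following property. Let $\cK\in\{B_*,B_*^{\Lip}\}$, and let $\cV\supset\cK$ be continuously embedded in $L^2_\mu(\cX;\cY)$. Then, as $m\to\infty$,
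\[
\Theta_m(\cK)\sim\sqrt{D/g}\ u_{\pi(m+1)}\qquad\text{and}\qquad\Theta_m^{\non}(\cK)\sim\sqrt{Dg}\ u_{\pi(m+1)} .
\]
The first relation is attained by a method that reads Hermite coefficients in two rounds and returns the corresponding partial sum.
\end{theorem}

Together with Proposition~\ref{prop:upper}, this proves Result~\ref{res:1}. In particular, the distortion $2\sqrt2-1\approx1.83$ suffices for the full gain $\sqrt2$, and no smaller distortion does.

\subsection{Proof of Theorem~\ref{thm:main}}

We use the parameters \eqref{eq:par}. After defining the norm, we prove
\begin{equation}\label{eq:two}
\liminf_{m\to\infty}\frac{\Theta_m^{\non}(\cK)}{\sigma_{m+1}}\ge\rho\qquad\text{and}\qquad\limsup_{m\to\infty}\frac{\Theta_m(\cK)}{\sigma_{m+1}}\le\omega .
\end{equation}
Proposition~\ref{prop:upper}(ii) gives $\Theta_m^{\non}(\cK)\le g\,\Theta_m(\cK)$. Since $\rho=g\omega$, the two quotients in \eqref{eq:two} must then converge to $\rho$ and $\omega$, respectively. This is the assertion.

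\subsubsection{The norm}

Take $\Omega=\bbN$. For $n\ge16$, we call $\Delta_n:=\{2^n,\dots,2^{n+1}-1\}$ the $n$th \emph{generation}. Let $\Lambda_n$ consist of its first $4n^3$ elements. Since $4n^3\le2^{n-1}$, these lie in the lower half of $\Delta_n$. In the upper half we choose $J_n:=\lfloor2^{n-1}/n\rfloor$ disjoint blocks of size $n$. Note that $J_nn\ge2^{n-2}$ and $n\le J_n\le e^n$.

By Lemma~\ref{lem:code}, we can give these blocks labels that are supported in $\Lambda_n$ and whose pairwise inner products have absolute value at most $1/n$. Labels from different generations are orthogonal.

Let $K$ be the body of Definition~\ref{def:K}, formed with the blocks of all generations. Let $\nm{\cdot}_*$ be the Minkowski functional of $\Phi(K)$. By (F1) and \eqref{eq:sandwich}, it is a norm of distortion at most $D$, and $B_*=\Phi(K)$.

\subsubsection{Lower bound}

Fix $A\in\bbN$ and set $\eta:=\sqrt{8/A}$. For large $m$, choose $n\ge16$ with $Am\le2^n<2Am$. Then $\eta\ge\sqrt{2m/(J_nn)}$.

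Let $\cN$ be a non-adaptive sampling operator with $m$ samples, and take the unit vector $Y$ from \eqref{eq:rank}. Let $\epsilon>0$. By (F2), there is a linear mapping $\Psi$ from $\bbR^{\Delta_n}$ to the Lipschitz functionals such that $\nm{\Psi\bm x-\Phi\bm x}_W\le\epsilon\nm{\bm x}$ for all $\bm x\in\bbR^{\Delta_n}$. The space $\cV$ contains all Lipschitz operators, so $\cA\bm x:=\cN(Y\Psi\bm x)$ is well defined. It has rank at most $m$.

Apply Lemma~\ref{lem:non} with $\Delta=\Delta_n$. We obtain $I\subset I_j$ with $|I|\ge n/2$ and the vectors \eqref{eq:xi}. By \eqref{eq:dist} and \eqref{eq:sandwich},
\[
\nm{Y\Psi\bm x^i}_*\le\nm{Y\Phi\bm x^i}_*+\nm{\Psi\bm x^i-\Phi\bm x^i}_W\le1+D\epsilon .
\]
The operators $Y\Psi\bm x^i/(1+D\epsilon)$, $i\in I$, therefore lie in $B_*^{\Lip}\subset\cK$, and they give the same samples. So every reconstruction from $\cN$ has worst-case error at least
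\begin{equation}\label{eq:lb1}
\frac{R-D\epsilon}{1+D\epsilon},\qquad\text{where } R:=\rad\{Y\Phi\bm x^i:i\in I\}\ \text{ in } L^2_\mu(\cX;\cY).
\end{equation}

To estimate $R$, we write
\[
(1+\rho\eta)\,Y\Phi\bm x^i=\kappa\,Y\Phi\bm y^j+\rho\,\sigma_iYH_{\pi(i)}-\rho\,Y\Phi\bm r^i .
\]
The first term does not depend on $i$. The last term has $L^2_\mu$-norm at most $\rho\eta\,\sigma_{2^n}$, because $\bm r^i$ is supported in $\Delta_n$. The middle terms are pairwise orthogonal and have norm at least $\rho\,\sigma_{2^{n+1}}$. For orthogonal vectors $z_1,\dots,z_s$ with mean $\bar z$, and any vector $z$,
\[
\frac1s\sum_i\nm{z_i-z}^2\ge\frac1s\sum_i\nm{z_i-\bar z}^2=\Big(1-\frac1s\Big)\frac1s\sum_i\nm{z_i}^2 .
\]
It follows that
\begin{equation}\label{eq:lb2}
R\ge\frac{\rho}{1+\rho\eta}\Big(\sqrt{1-2/n}\ \sigma_{2^{n+1}}-\eta\,\sigma_{2^n}\Big).
\end{equation}
The right-hand side depends neither on $\epsilon$ nor on $\cN$. Letting $\epsilon\to0$ in \eqref{eq:lb1}, we see that it is a lower bound for $\Theta_m^{\non}(\cK)$. By Lemma~\ref{lem:weights}(i) and monotonicity, $\sigma_{2^n}\sim\sigma_{2^{n+1}}\sim\sigma_{m+1}$ as $m\to\infty$ with $A$ fixed. Hence
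\[
\liminf_{m\to\infty}\frac{\Theta_m^{\non}(\cK)}{\sigma_{m+1}}\ge\frac{\rho(1-\eta)}{1+\rho\eta}.
\]
Letting $A\to\infty$ proves the first inequality in \eqref{eq:two}.

\subsubsection{Upper bound}

Set $q:=\lfloor\log_2(m/2)\rfloor$ and $L:=\lfloor(m/10)^{1/4}\rfloor$. Let $m$ be so large that $16\le q\le L$. Let $\cJ_0$ index the blocks of the generations $q,\dots,L$. Then $|\cJ_0|\ge q$, and \eqref{eq:coh} holds.

Let $F=\Phi\bm x\in\cK$, so that $\bm x\in K$. The Hermite coefficient of $F$ with index $\pi(i)$ is $\sigma_ix_i$, so one sample reveals $x_i$. The method has two rounds.
\begin{enumerate}
\item Read $x_i$ for all $i<2^q$ and all $i\in\Lambda_q\cup\dots\cup\Lambda_L$.
\item Compute $\cJ(\bm x)$, and read $x_i$ for all $i\in I_j$ with $j\in\cJ(\bm x)$.
\end{enumerate}
It uses at most $m/2+4L^4+qL\le m/2+5L^4\le m$ samples. It returns $\Phi\bm x_S$, where $S$ is the set of indices that were read.

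Let $U:=\{i\notin S:i<2^{L+1}\}$. We claim that
\begin{equation}\label{eq:xU}
\nm{\bm x_U}\le\omega+3/\sqrt q .
\end{equation}
We may assume that $\bm x_U\ne0$, and we set $\bm w:=\bm x_U/\nm{\bm x_U}$. The set $U$ lies in the generations $q,\dots,L$. It meets no set $\Lambda_n$ and no selected block. Moreover, $\nm{w_i}_{\cY}+\nm{w_k}_{\cY}\le\sqrt2\le2/g$ for $i\ne k$. Thus Lemma~\ref{lem:ada} applies, and \eqref{eq:xU} follows from $\ip{\bm x}{\bm w}=\nm{\bm x_U}$.

Every index in $U$ is at least $2^q$, and every other unread index is at least $2^{L+1}$. Therefore
\[
\nm{F-\Phi\bm x_S}_{L^2_\mu}\le\big(\omega+3/\sqrt q\big)\,\sigma_{2^q}+D\,\sigma_{2^{L+1}} .
\]
As $m/4<2^q\le m/2$, Lemma~\ref{lem:weights}(i) gives $\sigma_{2^q}\sim\sigma_{m+1}$. By Lemma~\ref{lem:weights}(ii) and (F3),
\[
\sigma_{2^{L+1}}=O(L^{-c})=O(m^{-c/4})=o(\sigma_{m+1}).
\]
This proves the second inequality in \eqref{eq:two}, and with it the theorem. \qed

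\subsection{Discussion}\label{sec:disc}

Define $m^{\ada}(\varepsilon):=\min\{m:\Theta_m(\cK)\le\varepsilon\}$ and $m^{\non}(\varepsilon):=\min\{m:\Theta^{\non}_m(\cK)\le\varepsilon\}$.

\begin{corollary}[Gain in sample complexity]\label{cor:sc}
For the classes in Theorem~\ref{thm:main}, we have $m^{\non}(\varepsilon)/m^{\ada}(\varepsilon)\to\infty$ as $\varepsilon\to0$. If $\lambda_{\bm b,i}=i^{-\alpha}$, then
\[
\lim_{\varepsilon\to0}\frac{\log m^{\non}(\varepsilon)}{\log m^{\ada}(\varepsilon)}=g^{2/(1+\alpha)} .
\]
\end{corollary}

\begin{proof}
The widths are positive, so $m:=m^{\ada}(\varepsilon)\to\infty$. Fix $A\in\bbN$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:weights}(i),
\[
\varepsilon<\Theta_{m-1}(\cK)\sim\omega\sigma_m,\qquad\text{whereas}\qquad\Theta^{\non}_{Am}(\cK)\sim\rho\sigma_m .
\]
Since $\rho>\omega$, we get $m^{\non}(\varepsilon)>Am$ for small $\varepsilon$. In the algebraic case, Lemma~\ref{lem:weights}(iii) gives $\log m^{\ada}(\varepsilon)\sim(c_\alpha\omega/\varepsilon)^{2/(1+\alpha)}$ and $\log m^{\non}(\varepsilon)\sim(c_\alpha\rho/\varepsilon)^{2/(1+\alpha)}$.
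\end{proof}

The two conclusions that \citet{AGM} draw from their Theorem~4.4 thus behave differently under a change of norm. The curse of sample complexity holds for every equivalent norm. The equality of the adaptive and non-adaptive sample complexities fails, by an unbounded factor, for some norms arbitrarily close to the Sobolev norm.

In the discussion after that theorem, the absence of any gain for real-valued samples is stated for all convex symmetric subsets of pre-Hilbert spaces. Theorem~\ref{thm:main} with $\cY=\bbR$ shows that it does not hold in this generality. It does hold for balls, and their theorem is not affected.

%=====================================================================
\section{General convex symmetric classes}\label{sec:general}

In this section $\cY=\bbR$ and $1\le p<\infty$. The widths are defined as before, with the error measured in $L^p_\mu(\cX)$, and $\cV$ is any normed subspace of $L^p_\mu(\cX)$ that contains $\cK$. This is a linear problem in the usual sense of information-based complexity, with all bounded linear functionals on $\cV$ available as samples.

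\subsection{The optimal constants}

Recall that $g_p=\max\{2^{1/p},2^{1-1/p}\}$.

\begin{theorem}[Largest gain in $L^p$]\label{thm:Lp}
\leavevmode
\begin{itemize}
\item[(i)] For every convex symmetric $\cK$ and every $m$, we have $\Theta_m^{\non}(\cK)\le g_p\,\Theta_m(\cK)$.
\item[(ii)] Let $1<g'<g\le g_p$. There are $c>0$ and $\bar m\in\bbN$ such that for every $m\ge\bar m$ there is a finite-dimensional, compact, convex, symmetric class $\cK$ of bounded Lipschitz functionals with
\[
\Theta_M^{\non}(\cK)\ge g'\,\Theta_m(\cK)>0\qquad\text{for all } M\le e^{cm}.
\]
This class lies between an ellipsoid and its dilate by the factor $2g-1$.
\end{itemize}
\end{theorem}

For the proof we need the usual extremal configurations for Jung's inequality in $L^p$.

\begin{lemma}[Simplices in $L^p$]\label{lem:simplex}
There are linearly independent unit vectors $z_1,z_2,\ldots\in L^p_\mu(\cX)$ such that
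\begin{itemize}
\item[(a)] $\nm{\sum_ix_iz_i}_{L^p_\mu}\le\nm{\bm x}$ for all finitely supported real sequences $\bm x$;
\item[(b)] $\nm{z_i\pm z_k}_{L^p_\mu}=2/g_p$ for all $i\ne k$;
\item[(c)] any $s$ of the $z_i$ form a set of radius at least $\beta(s):=1-2s^{-1/\max\{p,2\}}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p\ge2$, take the normalized indicator functions of disjoint sets $\cX_i$ of positive measure. Then (a) and (b) are clear. For (c), let $z\in L^p_\mu(\cX)$. If $\nm{z}_{L^p_\mu}>2$, then $z$ has distance more than one from every $z_i$. Otherwise, the restriction of $z$ to one of the $s$ sets $\cX_i$ has norm at most $2s^{-1/p}$. For that index, $\nm{z_i-z}_{L^p_\mu}\ge1-2s^{-1/p}$.

For $p<2$, take the independent signs $z_i(X):=\operatorname{sign}\ip{X}{\phi_i}_{\cX}$. They are orthonormal in $L^2_\mu(\cX)$, which gives (a). The function $|z_i\pm z_k|$ takes each of the values $0$ and $2$ with probability $1/2$, which gives (b). For (c), pair the values $+1$ with the values $-1$ among the $s$ signs. This shows that $\sum_i|z_i-z|\ge s-|\sum_iz_i|$ pointwise. Integrating, we find
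\[
\max_i\nm{z_i-z}_{L^p_\mu}\ge\frac1s\sum_i\nm{z_i-z}_{L^1_\mu}\ge1-s^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
(i) A subset of $L^p[0,1]$ of diameter $d$ has radius at most $g_pd/2$ \citep{Pic}; for $p=1$ this is trivial. The space $L^p_\mu(\cX)$ is isometric to $L^p[0,1]$. We can therefore repeat the proof of Proposition~\ref{prop:upper}(i).

(ii) Use the parameters \eqref{eq:par}, and fix an integer $n\ge2$, to be chosen below. Set
\[
k:=m-n^2,\qquad J:=\lfloor\exp(k/(4n^2))\rfloor,\qquad c:=1/(5n^2).
\]
For large $m$ we have $J\ge e^{cm}\ge m\ge n$. Let $\Omega=\{1,\dots,k+Jn\}$ consist of $k$ label coordinates and $J$ blocks of size $n$. Choose the labels by Lemma~\ref{lem:code}, and let $K\subset\bbR^\Omega$ be the body of Definition~\ref{def:K}.

Define $T\bm x:=\sum_ix_iz_i$ for $\bm x\in\bbR^\Omega$, with $z_i$ from Lemma~\ref{lem:simplex}. The mapping $T$ is injective, and the bounded Lipschitz functionals are dense in $L^p_\mu(\cX)$. Hence there is an injective linear mapping $T'$ from $\bbR^\Omega$ to the bounded Lipschitz functionals with $\nm{T'\bm x-T\bm x}_{L^p_\mu}\le\nm{\bm x}/n$. We set $\cK:=T'(K)$. By \eqref{eq:sandwich}, this class lies between the ellipsoid $T'(B)$ and its dilate by $D=2g-1$. By the Hahn--Banach theorem, the coordinate functionals $T'\bm x\mapsto x_i$ extend to bounded linear functionals on $\cV$.

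\emph{Lower bound.} Let $\cN$ consist of $M\le J$ fixed functionals. Apply Lemma~\ref{lem:non} to $\cA=\cN\circ T'$ with $\Delta=\Omega$ and $\eta=\sqrt{2/n}$. The functionals $T'\bm x^i\in\cK$, $i\in I\subset I_j$, give the same samples. We have
\[
(1+\rho\eta)\,T\bm x^i=\kappa\,T\bm y^j+\rho z_i-\rho\,T\bm r^i\qquad\text{and}\qquad\nm{T'\bm x^i-T\bm x^i}_{L^p_\mu}\le3/n .
\]
Properties (a) and (c) therefore give
\begin{equation}\label{eq:Lplow}
\Theta_M^{\non}(\cK)\ge\frac{\rho\,(\beta(n/2)-\eta)}{1+\rho\eta}-\frac3n .
\end{equation}

\emph{Upper bound.} Take $\cJ_0=\cJ$ and $q=n$. Given $T'\bm x\in\cK$, read the $k$ label coordinates of $\bm x$, and then the $n$ blocks selected by $\cJ(\bm x)$. This takes $k+n^2=m$ samples. Let $U$ be the set of unread indices, and return $T'(\bm x-\bm x_U)$. The error is at most $\nm{T\bm x_U}_{L^p_\mu}+3/n$.

Let $\varphi$ be a linear functional of norm one on $L^p_\mu(\cX)$ with $\varphi(T\bm x_U)=\nm{T\bm x_U}_{L^p_\mu}$. Set $w_i:=\varphi(z_i)$ for $i\in U$ and $w_i:=0$ otherwise. Then $\nm{\bm w}\le1$ by (a), and $|w_i|+|w_l|\le2/g_p\le2/g$ for $i\ne l$ by (b). Since $\ip{\bm x}{\bm w}=\nm{T\bm x_U}_{L^p_\mu}$, Lemma~\ref{lem:ada} gives
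\begin{equation}\label{eq:Lpup}
\Theta_m(\cK)\le\omega+\frac3{\sqrt n}+\frac3n .
\end{equation}

The right-hand sides of \eqref{eq:Lplow} and \eqref{eq:Lpup} do not depend on $m$, and their ratio tends to $\rho/\omega=g$ as $n\to\infty$. We choose $n$ so that the ratio exceeds $g'$. Finally, $\Theta_m(\cK)>0$ follows from (i) and from \eqref{eq:Lplow} with $M=m$.
\end{proof}

\subsection{Simulating adaptive samples}

The range $M\le e^{cm}$ in Theorem~\ref{thm:Lp} is optimal up to a logarithm in the exponent.

\begin{theorem}[Non-adaptive simulation]\label{thm:sim}
Let $\cK$ be convex and symmetric, $m\in\bbN$, $0<\varepsilon<1$, and $M=(\lfloor m/\varepsilon\rfloor+1)^m$. Then $\Theta_M^{\non}(\cK)\le\Theta_m(\cK)/(1-\varepsilon)$.
\end{theorem}

\begin{proof}
Let $(\cL,\cT)$ be an adaptive method with $m$ samples and worst-case error $r$. Set $q:=\lfloor m/\varepsilon\rfloor+1\ge2$. We shall add a known perturbation to the input that forces each sample into a set of at most $q$ values.

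A history $h=(h_1,\dots,h_{i-1})\in\bbR^{i-1}$, $1\le i\le m$, determines the functionals $\ell_l:=\cL_l(\cdot\,;h_1,\dots,h_{l-1})$ for $l\le i$. Consider the intervals
\begin{align*}
C_h&:=\{\ell_i(f):f\in\cK,\ \ell_l(f)=h_l\text{ for all }l<i\},\\
A_h&:=\{\ell_i(f):f\in\cK,\ \ell_l(f)=0\text{ for all }l<i\}.
\end{align*}
The interval $A_h$ is symmetric, and $C_h-C_h\subset2A_h$. We claim that there is a set $G_h$ of at most $q$ points with
\begin{equation}\label{eq:grid}
C_h\subset G_h+(\varepsilon/m)A_h .
\end{equation}
Let $a:=\sup A_h$. If $a\in\{0,\infty\}$ or $C_h$ is empty, then one point suffices. Otherwise $C_h$ has length at most $2a$. We cut it into $q$ equal parts and take their midpoints. Every point of $C_h$ is then within $a/q<\varepsilon a/m$ of a midpoint.

Call a history admissible if $h_l\in G_{(h_1,\dots,h_{l-1})}$ for each of its entries. There are at most $1+q+\dots+q^{m-1}\le M$ admissible histories of length less than $m$. The non-adaptive method evaluates $\cL_i(f;h)$ for all of them.

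Given $f\in\cK$, set $f_0:=(1-\varepsilon)f$. Suppose that we have constructed
\[
f_{i-1}=f_0+\zeta_1+\dots+\zeta_{i-1},\qquad\zeta_l\in(\varepsilon/m)\cK,
\]
and that the first $i-1$ entries of $\cL(f_{i-1})$ form an admissible history $h$. Suppose also that $h$ and $\zeta_1,\dots,\zeta_{i-1}$ are determined by the non-adaptive samples of $f$. Then these samples also determine $\ell_i(f_{i-1})$. This number lies in $C_h$, because $f_{i-1}\in\cK$.

By \eqref{eq:grid}, there is $\zeta_i\in(\varepsilon/m)\cK$ with $\ell_l(\zeta_i)=0$ for $l<i$ and $h_i:=\ell_i(f_{i-1}+\zeta_i)\in G_h$. We choose it as a function of $h$ and $\ell_i(f_{i-1})$ alone. Then $f_i:=f_{i-1}+\zeta_i$ satisfies the induction hypothesis.

After $m$ steps we have $f_m\in\cK$, and we know both $\cL(f_m)$ and $\zeta:=\zeta_1+\dots+\zeta_m$. We return $(\cT(\cL(f_m))-\zeta)/(1-\varepsilon)$. Since $f=(f_m-\zeta)/(1-\varepsilon)$, the error is at most $r/(1-\varepsilon)$.
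\end{proof}

\subsection{Discussion}

Taking $p=1$, $g=2$ and $M=m$ in Theorem~\ref{thm:Lp}(ii), we conclude: \emph{the factor $2$ in the theorem of \citet{GM} and \citet{TW} cannot be replaced by any smaller constant.} This is true already for finite-dimensional classes that lie between an ellipsoid and its threefold dilate, and for methods with two rounds. The number of samples in the second round does not grow with $m$.

Theorem~\ref{thm:sim} also shows that Assumption~\ref{ass:decay} cannot simply be dropped from Theorem~\ref{thm:main}. Let $\cY=\bbR$ and $p=2$. Suppose that some norm satisfying \eqref{eq:dist} has gain at least $g'>1$ on $B_*$ for all large $m$. Choose $\varepsilon$ with $(1-\varepsilon)g'>1$, and set $m_0:=0$ and $m_{k+1}:=2^{m_k^2}$. For large $k$,
\[
\Theta^{\non}_{m_{k+1}}(B_*)\le\frac{\Theta_{m_k}(B_*)}{1-\varepsilon}\le\frac{\Theta^{\non}_{m_k}(B_*)}{(1-\varepsilon)g'},
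\]
so these widths decay geometrically in $k$. On the other hand, $B_*$ contains the Sobolev unit ball, and \citet[Thm.~4.4]{AGM} gives $\Theta^{\non}_m(B_*)\ge\sigma_{m+1}\ge(1+1/\lambda_{\bm b,m})^{-1/2}$. This is a contradiction if, for example, $\lambda_i=i^{-2}$ and $\bm b$ is chosen so that $\lambda_{\bm b,i}=1/k$ for $m_{k-1}<i\le m_k$.

%=====================================================================
\section{Conclusions}

For the unit ball of a Gaussian Sobolev space, adaptive sampling gains nothing. We have shown that after a change of norm with distortion $D$, the optimal bound for the gain is $\min\{(1+D)/2,\sqrt2\}$, and that a single norm attains it in the limit $m\to\infty$. Because the widths decay so slowly, every distortion $D>1$ then allows an unbounded saving in the number of samples. For algebraically decaying spectra, the saving is a power of that number.

The construction also determines the optimal constant in the comparison of adaptive and non-adaptive deterministic methods on convex symmetric classes. It is $2$ for general target spaces, $\sqrt2$ for Hilbert spaces, and $\max\{2^{1/p},2^{1-1/p}\}$ for $L^p$ with $1\le p<\infty$.

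%=====================================================================
\begin{thebibliography}{99}

\bibitem[Adcock et~al.(2024a)]{ADM}
B.~Adcock, N.~Dexter, and S.~Moraga. Optimal approximation of infinite-dimensional holomorphic functions. \emph{Calcolo}, 61:12, 2024.

\bibitem[Adcock et~al.(2024b)]{AGM}
B.~Adcock, M.~Griebel, and G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024. Statement numbers refer to the revised version.

\bibitem[Adcock et~al.(2025)]{AMP}
B.~Adcock, G.~Maier, and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

\bibitem[Adcock et~al.(2026)]{AGM2}
B.~Adcock, M.~Griebel, and G.~Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921, 2026.

\bibitem[Bakhvalov(1971)]{Bak}
N.~S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. \emph{USSR Comput. Math. Math. Phys.}, 11:244--249, 1971.

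\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Foucart and Rauhut(2013)]{FR}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Gal and Micchelli(1980)]{GM}
S.~Gal and C.~A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. \emph{Applicable Anal.}, 10:105--120, 1980.

\bibitem[Heinrich(2024)]{Hei}
S.~Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. \emph{J. Complexity}, 81, 2024.

\bibitem[Kon and Novak(1989)]{KN1}
M.~A. Kon and E.~Novak. On the adaptive and continuous information problems. \emph{J. Complexity}, 5:345--362, 1989.

\bibitem[Kon and Novak(1990)]{KN2}
M.~A. Kon and E.~Novak. The adaption problem for approximating linear operators. \emph{Bull. Amer. Math. Soc.}, 23:159--165, 1990.

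\bibitem[Kovachki et~al.(2024)]{KLM}
N.~B. Kovachki, S.~Lanthaler, and H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem[Krieg et~al.(2024)]{KNU}
D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

\bibitem[Krieg et~al.(2026)]{KNU2}
D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.

\bibitem[Krieg and Ullrich(2026)]{KU}
D.~Krieg and M.~Ullrich. Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066, 2026.

\bibitem[Kunsch and Wnuk(2024)]{KW}
R.~J. Kunsch and M.~Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098, 2024.

\bibitem[Liu(2026)]{Liu}
Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

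\bibitem[Novak(1996)]{Nov}
E.~Novak. On the power of adaption. \emph{J. Complexity}, 12:199--237, 1996.

\bibitem[Novak and Wo\'zniakowski(2008)]{NW}
E.~Novak and H.~Wo\'zniakowski. \emph{Tractability of Multivariate Problems. Volume I: Linear Information}. European Mathematical Society, 2008.

\bibitem[Pichugov(1988)]{Pic}
S.~A. Pichugov. Jung's constant for the space $L_p$. \emph{Math. Notes}, 43:348--354, 1988.

\bibitem[Routledge(1952)]{Rou}
N.~A. Routledge. A result in Hilbert space. \emph{Quart. J. Math. Oxford (2)}, 3:12--18, 1952.

\bibitem[Traub and Wo\'zniakowski(1980)]{TW}
J.~F. Traub and H.~Wo\'zniakowski. \emph{A General Theory of Optimal Algorithms}. Academic Press, 1980.

\end{thebibliography}

%=====================================================================
\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Let $N(E):=|\{\gamma\in\Gamma:E_\gamma\le E\}|$. Note that $N(E_{\pi(m)})\ge m$ and $\sigma_m^{-2}=1+E_{\pi(m)}\to\infty$.

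(i) Fix $\eta>0$ and $d\in\bbN$. Let $N_d(s)$ count the $\gamma$ that are supported in $\{1,\dots,d\}$ and satisfy $E_\gamma\le s$. The simplex $\{t\in[0,\infty)^d:\sum_it_i/\lambda_{\bm b,i}\le s\}$ has volume $v_ds^d$ for some $v_d>0$. It is covered by the unit cubes $\gamma+[0,1)^d$ of the counted $\gamma$. These cubes lie in the corresponding simplex of level $s+a$, where $a:=\sum_{i\le d}1/\lambda_{\bm b,i}$. Hence
\[
v_ds^d\le N_d(s)\le v_d(s+a)^d,\qquad\forall s\ge0 .
\]
If $\eta E\ge a$ and $0\le s\le E$, it follows that
\[
\frac{N_d(s+\eta E)}{N_d(s)}\ge\Big(\frac{s+\eta E}{s+a}\Big)^d\ge\Big(\frac{(1+\eta)E}{E+a}\Big)^d .
\]
We have $N(E)=\sum_{\gamma'}N_d(E-E_{\gamma'})$, where $\gamma'$ runs over the multi-indices that vanish on $\{1,\dots,d\}$ and satisfy $E_{\gamma'}\le E$. Applying the last bound to each term, we get
\[
\liminf_{E\to\infty}\frac{N((1+\eta)E)}{N(E)}\ge(1+\eta)^d .
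\]
As $d$ is arbitrary, this ratio tends to infinity. For large $m$ we thus have $N((1+\eta)E_{\pi(m)})\ge Am$. This means that $E_{\pi(Am)}\le(1+\eta)E_{\pi(m)}$, so $\sigma_m\ge\sigma_{Am}\ge(1+\eta)^{-1/2}\sigma_m$. Since $\eta$ is arbitrary, (i) follows.

(ii) Let $d$ be the number of indices $i$ with $1/\lambda_{\bm b,i}\le E$. By Assumption~\ref{ass:decay}, $\log(d+1)\le(CE)^{1/\delta}$. A multi-index with $E_\gamma\le E$ is supported on these indices and has total degree at most $\lambda_{\bm b,1}E$. Hence $N(E)\le(d+1)^{\lambda_{\bm b,1}E}$, and so $\log N(E)\le C'E^{1+1/\delta}$ for a constant $C'$. Taking $E=\sigma_m^{-2}$ gives $\log m\le C'\sigma_m^{-2-2/\delta}$. This is (ii) with $c=\delta/(2+2\delta)$.

(iii) Comparing a monotone sum with an integral, we find that as $t\to0^+$,
\[
\log\sum_{\gamma\in\Gamma}e^{-tE_\gamma}=-\sum_{i=1}^\infty\log\big(1-e^{-ti^\alpha}\big)\sim t^{-1/\alpha}\int_0^\infty-\log\big(1-e^{-s^\alpha}\big)\,ds ,
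\]
and the integral is finite and positive. We use Kohlbecker's Tauberian theorem \citep[Thm.~4.12.1]{BGT} in the following form. If $\nu$ is a measure on $[0,\infty)$ and $\log\int e^{-tE}\,d\nu(E)\sim C_1t^{-1/\alpha}$ as $t\to0^+$, with $C_1>0$, then $\log\nu([0,E])\sim C_2E^{1/(1+\alpha)}$ as $E\to\infty$, for some $C_2>0$. Thus $\log N(E)\sim C_2E^{1/(1+\alpha)}$. Since $N(E_{\pi(m)}-1)<m\le N(E_{\pi(m)})$, we obtain $E_{\pi(m)}\sim(C_2^{-1}\log m)^{1+\alpha}$, and (iii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

Set $\cL_i^0:=\cL_i(\cdot\,;0,\dots,0)$. By induction on $i$, we have $\cL(F)=0$ if and only if $\cL_i^0F=0$ for all $i$. It remains to arrange \eqref{eq:tech} without changing this common kernel.

Take $Y$, $\widetilde Y$ and $\widetilde\cL$ from \eqref{eq:tech}, and set $\ell_i:=\widetilde\cL_i(\cdot\,;0,\dots,0)$. Suppose that $f\in\cV_Y$ and $\ell_k(f)=0$ for all $k<i$. Then the first $i-1$ entries of $\widetilde\cL(f)$ vanish, and hence so do those of $\cL(Yf)$. Comparing the $i$th entries gives $\cL_i^0(Yf)=\widetilde Y\ell_i(f)$.

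The linear mapping $f\mapsto\cL_i^0(Yf)-\widetilde Y\ell_i(f)$ on $\cV_Y$ therefore factors through $(\ell_1,\dots,\ell_{i-1})$. That is, there are $Z_{ik}\in\cY$ with
\[
\cL_i^0(Yf)=\widetilde Y\ell_i(f)+\sum_{k<i}Z_{ik}\,\ell_k(f),\qquad\forall f\in\cV_Y .
\]
Define recursively
\[
\cN_iF:=\cL_i^0F-\sum_{k<i}Z_{ik}\,\frac{\ip{\cN_kF}{\widetilde Y}_{\cY}}{\nm{\widetilde Y}_{\cY}^2},\qquad F\in\cV .
\]
Each $\cN_i$ is bounded and linear. By induction, $\cN_i(Yf)=\widetilde Y\ell_i(f)$ for $f\in\cV_Y$. Thus $\cN=(\cN_1,\dots,\cN_m)$ is a non-adaptive sampling operator. The recursion is triangular, so $\ker\cN=\bigcap_i\ker\cL_i^0=\cL^{-1}(0)$. \qed

\end{document}
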